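# Short Proofs for Maximum Likelihood Markov Networks of Bounded Tree-Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Srebro showed that finding a maximum likelihood Markov network of tree-width $k$ is equivalent to finding a maximum weight hypertree, is NP-hard for $k\ge2$, and can be approximated within a factor depending only on $k$. We give short, self-contained proofs of all three statements. A recursive greedy rule replaces the covering theorem, linear program and rounding of the original algorithm, and improves the factor from $8^k k!(k+1)!$ to $2\cdot6^k(k+1)!$ for $k\ge2$.

## 1 Introduction

Fitting a graphical model to data requires choosing its graph. When the graph must be a tree, Chow and Liu [CL68] showed that the best choice is a maximum weight spanning tree. Srebro [Sre01] extended their analysis to Markov networks of tree-width at most a fixed $k$. His result has three parts.

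1. Projecting a distribution onto these networks, and in particular maximizing the likelihood of a sample, reduces to finding a maximum weight *hypertree*. For non-negative weights there is a pseudo-polynomial reduction back.
2. For every $k\ge2$, it is NP-hard to maximize the likelihood, or to approximate it within any constant factor, even for binary variables.
3. In polynomial time, one can attain a $1/(8^k k!(k+1)!)$ fraction of the best possible gain in log likelihood over the independent model.

The original proof spans three works. The reductions are in [Sre01]. The hardness of the hypertree problem is derived from 3SAT in [Sre00]. The algorithm is due to Karger and Srebro [KS01]. They show that a special kind of hypertree, a *windmill farm*, captures a $1/(k+1)!$ fraction of the optimal weight, and they find a heavy windmill farm by rounding a linear program. We know of no simpler proof of the third part, although greedy guarantees are known for Bayesian networks and polytrees of bounded in-degree [Zie08, HSS26].

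We prove all three parts without using any result from these works. The main simplification is the algorithm. It visits each vertex once, recursively finds a structure rooted there, and buys that structure if its value covers the current prices of its vertices. One induction compares the output directly with the optimal hypertree. Raising prices and evicting earlier choices are ideas from one-pass matching algorithms [FKM+05, PS17, RFP+25], and greedy recursion on depth is familiar from directed Steiner trees [CCC+99].

For the reverse reduction we keep Srebro's ingredients: parity biases, square roots of weights, and limited independence. We obtain the sample by reweighting a single list of vectors, which handles weights on sets of all sizes at once. A second use of limited independence shows that even the log likelihood *per observation* is hard to approximate within an additive constant.

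The combinatorial hardness amounts to the NP-completeness of the spanning $k$-tree problem, which is due to Bern [Ber87] (see also [CM93]). We claim no novelty for this step, but include a short proof so that no difficulty is left in a citation.

## 2 Tree-Width and Vertex Orderings

Throughout, $k\ge1$ is fixed, constants in $O(\cdot)$ depend only on $k$, and logarithms are natural. The variables $X_v$ take finitely many values and are indexed by a set $V$ of $n$ vertices. We write $S+v$ for $S\cup\{v\}$. Cliques need not be maximal. A graph is *triangulated* if it has no chordless cycle of length four or more.

**Definition 1 (Hypertree).** *A hypertree is a triangulated graph on $V$ whose cliques have at most $k+1$ vertices. A graph has tree-width at most $k$ if it is a subgraph of a hypertree.*

We use three standard facts.

- A graph is triangulated exactly when its vertices can be ordered so that the earlier neighbors $\pi(v)$ of each vertex $v$ form a clique [FG65]. We call these the *parents* of $v$. Such a graph is a hypertree exactly when every vertex has at most $k$ parents.
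- Given such an ordering, the Markov networks over the graph are exactly the products of conditional distributions $Q(x)=\prod_v Q_v(x_v\mid x_{\pi(v)})$ [Lau96].
- For fixed $k$, a graph of tree-width at most $k$ can be completed to a hypertree in polynomial time [ACP87].

A Markov network over a graph remains one when edges are added, so we need only consider hypertrees.

## 3 Decomposing the Gain

Let $P$ be the target distribution. The projection problem asks for a Markov network $Q$ over a hypertree that minimizes the information divergence $D(P\|Q)$. If $P$ is the empirical distribution of $T$ observations, the likelihood of $Q$ is
$$\exp\bigl(-T\,(D(P\|Q)+H(P))\bigr), \tag{1}$$
so projecting is the same as maximizing the likelihood.

Let $D(P\|G)$ be the least divergence attained over a hypertree $G$. For a Markov network $Q$ over $G$,
$$D(P\|Q)=-H(P)-\sum_v \mathbf E_P\bigl[\log Q_v(X_v\mid X_{\pi(v)})\bigr].$$
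This is minimized when each $Q_v$ is the corresponding conditional distribution of $P$. Hence $D(P\|G)=-H(P)+\sum_v H(X_v\mid X_{\pi(v)})$, and the improvement over the empty graph is
$$\operatorname{gain}(G):=D(P\|\emptyset)-D(P\|G)=\sum_v I(X_v;X_{\pi(v)}). \tag{2}$$
In terms of the total correlation $J(S)=\sum_{v\in S}H(X_v)-H(X_S)$, this reads
$$\operatorname{gain}(G)=\sum_v\bigl(J(\pi(v)+v)-J(\pi(v))\bigr). \tag{3}$$

## 4 The Weights and the Reduction

From now on, $h$ ranges over vertex sets with $2\le|h|\le k+1$. There are at most $n^{k+1}$ of them. Given weights $w(h)$, the *maximum hypertree problem* asks for a hypertree $G$ that maximizes the total weight $w(G)$ of its cliques.

Put $w[S]=\sum_{h\subseteq S}w(h)$. Grouping the cliques of $G$ by their last vertex gives
$$w(G)=\sum_v\bigl(w[\pi(v)+v]-w[\pi(v)]\bigr). \tag{4}$$
The weights are *monotone* if $w[S+v]\ge w[S]$ whenever $|S|\le k$.

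By (3) and (4), a reduction in either direction only has to match $w[S]$ with $J(S)$ for $|S|\le k+1$. Given $P$, define the weights in order of increasing size by
$$w(h)=J(h)-\sum_{h'\subsetneq h}w(h').$$
Since $J$ vanishes on sets of size at most one, $w[S]=J(S)$. Thus $w(G)=\operatorname{gain}(G)$ for every hypertree. These are the weights of [Sre01]. They are monotone because $J(S+v)-J(S)=I(X_v;X_S)\ge0$ for $v\notin S$. We have shown:

**Theorem 1.** *Projection reduces to the maximum hypertree problem with monotone weights, which are computed from the marginals of $P$ on at most $k+1$ variables.*

## 5 The Reverse Reduction

We now start from integer weights $0\le w(h)\le W$, where $W\ge1$, and construct a binary sample. Rational weights can first be multiplied by their common denominator.

### 5.1 A distribution with nearly the right weights

For $x\in\{\pm1\}^V$, let $\chi_h(x)=\prod_{v\in h}x_v$. Given biases $b_h\ge0$ with sum at most one, consider the distribution
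$$P_b(x)=2^{-n}\Bigl(1+\sum_h b_h\chi_h(x)\Bigr).$$
Its marginal on $S$ is $2^{-|S|}(1+\beta)$, where $\beta=\sum_{h\subseteq S}b_h\chi_h$. In particular, each single variable is uniform.

Under the uniform distribution, the $\chi_h$ are orthonormal and have mean zero. Also, $(1+\beta)\log(1+\beta)=\beta+\beta^2/2+O(|\beta|^3)$ on $[-1,1]$. So for $|S|\le k+1$,
$$J(S)=\mathbf E_{\rm unif}\bigl[(1+\beta)\log(1+\beta)\bigr]=\frac12\sum_{h\subseteq S}b_h^2+O\bigl(\max_h b_h^3\bigr).$$

Let $R\ge n^{k+1}W^2$ be a power of two, and set
$$b_h=\bigl\lfloor R\sqrt{w(h)}\bigr\rfloor\big/R^2 .$$
Each bias is at most $\sqrt W/R$, so their sum is at most one. Moreover, $R^2b_h^2=w(h)+O(\sqrt W/R)$, and therefore $2R^2J(S)=w[S]+O(W^{3/2}/R)$. By (3) and (4), taking $R$ to be the first power of two above a large enough constant times $n^{k+1}W^2$ ensures
$$\bigl|\,2R^2\operatorname{gain}(G)-w(G)\,\bigr|\le\tfrac14\qquad\text{for every hypertree }G. \tag{5}$$

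(If only $(k+1)$-sets carry weight and real biases are allowed, the match can be made exact, as in [Sre01]. In that case $J$ vanishes on smaller sets, and $J(h)$ increases continuously from zero with $b_h$ alone. So we can arrange $J(h)=\eta\,w(h)$ for any small enough $\eta>0$.)

### 5.2 A small sample

We use the classical construction of limited independence [Jof74]. By interpolation, a uniformly random polynomial of degree less than $d$ over a finite field takes independent uniform values at any $d$ or fewer distinct points.

Let $q\ge2$ be the least power of two with $q\ge n$. Identify $V$ with a subset of $\mathbb F_q$, and fix a map $\mathbb F_q\to\{\pm1\}$ that takes both values equally often. Evaluate each polynomial of degree less than $2k+2$ on $V$ and apply this map. The result is a list $\Omega$ of $q^{2k+2}$ sign vectors that is uniform on any $2k+2$ or fewer coordinates.

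The sample consists of $R^2\bigl(1+\sum_h b_h\chi_h(x)\bigr)$ copies of each entry $x$ of $\Omega$. This multiplicity is a non-negative integer.

Let $\psi$ be a function of at most $k+1$ coordinates. Every term of $\psi\cdot(1+\sum_h b_h\chi_h)$ depends on at most $2k+2$ coordinates. The average of this product over $\Omega$ therefore equals its average over $\{\pm1\}^V$, which is $\mathbf E_{P_b}[\psi]$. Taking $\psi=1$ shows that the sample has size $R^2q^{2k+2}$. Taking indicator functions shows that it has the same marginals as $P_b$ on at most $k+1$ variables. So (5) holds for the sample too.

### 5.3 Widening the gap

Fix a tolerance $\Delta\ge0$, and let $N=\lfloor4\Delta R^2\rfloor+1$. Double the sample until its size $T$, which is a power of two, is at least $N$. Index its observations by $\mathbb F_T$, and choose distinct $\alpha_1,\dots,\alpha_N\in\mathbb F_T$. For each polynomial $\varphi$ of degree at most $k$, concatenate the observations indexed by $\varphi(\alpha_1),\dots,\varphi(\alpha_N)$.

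This gives a new sample of size $T^{k+1}$ on $N$ blocks of variables. Each block has the old empirical distribution, and any $k+1$ or fewer blocks are independent. A term of (2) is therefore unchanged if we drop the parents outside the block of $v$. Hence
$$\operatorname{gain}(G)=\sum_{i=1}^N\operatorname{gain}(G_i),$$
where $G_i$ is the hypertree that $G$ induces on block $i$. A disjoint union of hypertrees is a hypertree, so the new optimal gain is $N$ times the old one.

If $G$ is within $\Delta$ of the new optimum, then some $G_i$ is within $\Delta/N<1/(4R^2)$ of the old optimum. By (5), $w(G_i)$ falls short of the maximum weight by less than $\frac12+\frac14+\frac14=1$. Since the weights are integers, $G_i$ is a maximum hypertree.

**Theorem 2.** *Fix $k$ and $\Delta\ge0$. The maximum hypertree problem with integer weights in $[0,W]$ reduces, in time polynomial in $n$ and $W$, to the following problem: given a binary sample, find a Markov network of tree-width at most $k$ whose divergence from the empirical distribution is within $\Delta$ of the minimum.*

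### 5.4 Hardness

Let $k\ge2$. We reduce from satisfiability, and may assume that each clause has only positive or only negative literals. To arrange this, replace each literal $\neg x$ by a new variable $x'$ and add the clause $\neg x\vee\neg x'$.

Add a dummy variable $x_0$ and two dummy clauses, $(x_0)$ and $(\neg x_0)$. Build a graph $\Gamma$ with a vertex for each variable and each clause, including the dummies, three vertices $\mathsf o,\mathsf t,\mathsf f$, and a set $U$ of $k-2$ further vertices. The *sign* of a clause is $\mathsf t$ if it is positive and $\mathsf f$ if it is negative. The edges of $\Gamma$ join:

- $\mathsf o$ to $\mathsf t$ and $\mathsf f$;
- each variable to $\mathsf o$, $\mathsf t$ and $\mathsf f$;
- each clause to its sign and its variables;
- each vertex of $U$ to every other vertex.

Give weight one to the edges of $\Gamma$ and weight zero to all other sets. Let $n$ be the number of vertices of $\Gamma$. The $i$th vertex of a hypertree has at most $\min(i-1,k)$ parents, so a hypertree has at most $m=\sum_{i=1}^n\min(i-1,k)$ edges. We claim that weight $m$ is attainable exactly when the formula, without the dummies, is satisfiable.

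Given a satisfying assignment, start from the $(k+1)$-clique $U\cup\{\mathsf o,\mathsf t,x_0\}$. Add the remaining vertices in the following order, giving each the parents $U$ and two more:

- $\mathsf f$ gets $\mathsf o$ and $x_0$;
- each true variable gets $\mathsf o$ and $\mathsf t$, and each false variable gets $\mathsf o$ and $\mathsf f$;
- each clause gets its sign and a variable that satisfies it, with $x_0$ serving both dummy clauses.

Every parent set is a $k$-clique and every edge lies in $\Gamma$, so this is a hypertree of weight $m$.

Conversely, let $G$ be a hypertree of weight $m$. Then $G\subseteq\Gamma$, its first $k+1$ vertices form a clique, and every later vertex has $k$ parents. So each clause lies in a $(k+1)$-clique of $G$. Of the other $k$ members of this clique, at most $k-2$ lie in $U$, and at most one is a variable, since variables are non-adjacent. The clique must therefore contain both the clause's sign and one of its variables. Thus *every clause has a variable that is adjacent in $G$ to the clause's sign.*

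In particular, $x_0$ is adjacent in $G$ to both $\mathsf t$ and $\mathsf f$. No other variable $x$ is, since $x_0,\mathsf t,x,\mathsf f$ would be a chordless cycle. Declaring a variable true exactly when it is adjacent in $G$ to $\mathsf t$ now satisfies the formula. This proves the claim.

The hardness survives any constant additive error $\Delta$. Take more than $\Delta$ disjoint copies of $\Gamma$. A hypertree whose weight is within $\Delta$ of the maximum must be optimal on one of them.

Finally, Theorem 2 transfers the hardness to samples. By (1), a network with at least $\gamma$ times the maximum likelihood has divergence within $\log(1/\gamma)$ of the minimum. We conclude:

**Theorem 3.** *Fix $k\ge2$, $\Delta\ge0$ and $0<\gamma\le1$. It is NP-hard to find a hypertree of weight within $\Delta$ of the maximum, even with zero/one weights on pairs only. Given a binary sample, it is NP-hard to find a Markov network of tree-width at most $k$ whose divergence is within $\Delta$ of the minimum, or whose likelihood is at least $\gamma$ times the maximum.*

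## 6 An Approximation Algorithm

### 6.1 Hypertrees as families of words

Let $w$ be monotone. A *word* is a non-empty sequence of at most $k+1$ distinct vertices. If the word $\sigma$ lists a set $S$ and then a final vertex $v$, its *value* is
$$g(\sigma)=w[S+v]-w[S]\ge0.$$
For the weights of Theorem 1, this is $I(X_v;X_S)$. We write $g(F)$ for the total value of a family $F$ of words.

Call a family *consistent* if any two of its words that share a vertex agree up to and including that vertex. Its words are then paths from the roots of a rooted forest, so it is essentially a windmill farm of [KS01].

A consistent family $F$ yields a hypertree $G$. Let $\pi(v)$ be the set of vertices before $v$ in any word containing $v$, or the empty set if there is no such word. Join each $v$ to $\pi(v)$ and order the vertices by $|\pi(v)|$. The earlier neighbors of $v$ are then exactly $\pi(v)$, which is a clique of size at most $k$. Distinct words of $F$ end in distinct vertices, so (4) and monotonicity give $w(G)\ge g(F)$.

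In any family, call $u$ a *predecessor* of $v$ if $u$ appears anywhere before $v$ in some word. The family is *$j$-sparse* if every vertex has at most $j$ predecessors. Its words then have length at most $j+1$.

A hypertree $G^*$ yields a $k$-sparse family $A$. For each $v$, take the word that lists the parents of $v$ in order, followed by $v$. Each word is a clique listed in order, so every predecessor of a vertex is one of its parents. By (4), $g(A)=w(G^*)$.

It is thus enough to find a consistent family that competes in value with every $k$-sparse family.

### 6.2 A greedy rule with prices

For the sake of the recursion, we allow vertex *prices* $y(v)\ge0$. Let $y(F)$ be the total price of the vertices occurring in $F$, each counted once. The *profit* of $F$ is $g(F)-y(F)$. The following procedure takes arbitrary non-negative values $g$ on the words of length at most $j+1$.

> **Select$_j(V,g,y)$**
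>
> If $j=0$, return the one-vertex words $v$ with $g(v)\ge y(v)$.
>
> Otherwise, set the local variables $F=\emptyset$ and $z=2y$. For each $r\in V$ in turn:
>
> 1. Compute $F'=\text{Select}_{j-1}(V\setminus\{r\},\,g_r,\,z)$, where $g_r(\sigma)=g(r\sigma)$. Let $B=\{r\}\cup\{r\sigma:\sigma\in F'\}$.
> 2. If $g(B)\ge z(B)$, *buy* $B$. That is, delete from $F$ every word that shares a vertex with $B$, and add $B$ to $F$. Then, for each $\sigma\in B$, raise $z$ by $2g(\sigma)$ at every vertex of $\sigma$.
>
> Return $F$.

By induction, each $B$ is consistent. It shares no vertex with the words that are kept, so $F$ stays consistent.

**Lemma 1.** *Let $p=g(F)-y(F)$ be the profit of the output of* Select$_j(V,g,y)$. *Every $j$-sparse family $A$ satisfies*
$$g(A)\le 6^j\,j!\,\bigl(y(A)+2(j+1)\,p\bigr).$$

*Proof.* For $j=0$, the output maximizes the profit among families of one-vertex words. Hence $p\ge0$ and $g(A)-y(A)\le p\le2p$.

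Now let $j\ge1$. Write $z_r$ for the prices at the start of round $r$, and $z\ge z_r$ for the final prices. Let $s_r=\max\{0,\,g(B)-z_r(B)\}$ be the surplus of that round, and let $s=\sum_r s_r$. Let $M$ be the total value of all words bought, including those later deleted.

We first bound the profit. Suppose $B$ is bought in round $r$. Each word deleted in this round has already added twice its value to the price of some vertex of $B$. So the deleted value is at most $z_r(B)/2-y(B)$, while $y(F)$ grows by at most $y(B)$. The profit therefore grows by at least $g(B)-z_r(B)/2=(g(B)+s_r)/2$. Summing over the purchases gives
$$M+s\le2p. \tag{6}$$
A word has at most $j+1$ vertices, so the price increases total at most $2(j+1)M$. Hence
$$z(A)\le2y(A)+2(j+1)M. \tag{7}$$

Next, let $r$ be the first vertex of some word of $A$. Let $A_r$ consist of the words of $A$ starting with $r$, and let $A'_r$ consist of the words $\sigma$ with $r\sigma\in A$. Every vertex of $A'_r$ has lost the predecessor $r$, so $A'_r$ is $(j-1)$-sparse. The profit $p'=g_r(F')-z_r(F')$ of the recursive call in round $r$ satisfies
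$$g(r)+p'=g(B)-z_r(B)+z_r(r)\le s_r+z(r).$$
With $a=6^{j-1}(j-1)!\ge1$, the induction hypothesis gives
$$g(A_r)\le g(r)+a\bigl(z_r(A'_r)+2j\,p'\bigr)\le a\bigl(z(A'_r)+2j\,z(r)+2j\,s_r\bigr).$$

We sum this over all such $r$. A vertex of $A$ occurs in $A'_r$ only if $r$ is one of its at most $j$ predecessors, and it serves as $r$ at most once. Its price is thus counted at most $3j$ times. By (7),
$$g(A)\le a\bigl(3j\,z(A)+2j\,s\bigr)\le 6ja\,\bigl(y(A)+(j+1)(M+s)\bigr).$$
Since $6ja=6^jj!$, the lemma follows from (6). ∎

### 6.3 The guarantee

Run Select$_k$ with all prices zero, and let $G$ be the hypertree of its output $F$. If $A$ is the family of an optimal hypertree $G^*$, Lemma 1 gives
$$w(G^*)=g(A)\le2\cdot6^k(k+1)!\;g(F)\le2\cdot6^k(k+1)!\;w(G).$$

A consistent family has at most $n$ words, so each round costs one recursive call and $O(n)$ further operations. The total is $O(n^{k+1})$ arithmetic operations. For a sample of size $T$, each $Tg(\sigma)$ is the logarithm of a rational number of polynomial length. The algorithm compares only integer combinations of these with polynomially bounded coefficients, so it can be run exactly in polynomial time.

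**Theorem 4.** *For any monotone weights, a deterministic algorithm using $O(n^{k+1})$ arithmetic operations finds a hypertree with at least a $1/(2\cdot6^k(k+1)!)$ fraction of the maximum weight. With the weights of Theorem 1, it yields a Markov network of tree-width at most $k$ that attains this fraction of the optimal reduction in divergence, or gain in log likelihood.*

For $k\ge2$ we have $2\cdot6^k<8^kk!$, so this is stronger than the guarantee of [KS01, Sre01]. At $k=2$, the factor is $432$ in place of $768$. For $k=1$, a maximum weight forest solves the problem exactly.

## 7 Discussion

Theorems 1 and 2 give the equivalence with the maximum hypertree problem, Theorem 3 the hardness, and Theorem 4 the approximation. The analysis of the algorithm uses only one property of the optimal hypertree: its vertices can be ordered so that each has at most $k$ earlier neighbors. This property passes, with $k$ reduced by one, to the later neighbors of any vertex, which is why no covering theorem is needed.

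The factor still grows like a factorial, and we do not know whether a single exponential in $k$ is possible. As in [Sre01], the guarantee concerns the gain over the independent model. It gives no multiplicative bound on the divergence itself.
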